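# A ONE-SHOT ROBIN-ROBIN DOMAIN DECOMPOSITION METHOD FOR ELLIPTIC BOUNDARY CONTROL WITH A MESH INDEPENDENT STEP SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-overlapping domain decomposition method for Neumann boundary control is analyzed in which each gradient step uses one exchange of Robin data for the state and one for the adjoint. The subdomain forms are coercive with bounded measurable coefficients, the partition is fixed and may have cross points, and the control constraints are convex. For a fixed Robin parameter and a control cost $\beta>0$, convergence is proved with a step size independent of the mesh. It is geometric on each quasi-uniform mesh, and it holds in the mean square uniformly down to the continuous problem. If the state and adjoint equations satisfy an $H^{1+\gamma}$ shift estimate with $\gamma\ge1/5$, the step size is also independent of $\beta$. For $\gamma<1/5$, a step of order $\beta^{(1-5\gamma)/(6\gamma)}$ suffices. An example shows that the threshold and the exponent are sharp for step sizes that must serve all convex constraints. A mesh independent stationarity estimate is also proved for a class of monotone semilinear state equations with bounded control sets.

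**Key Words.** Non-overlapping domain decomposition, Robin-Robin method, boundary control, one-shot method, bounded retardation.

## 1. Introduction

The Robin-Robin method of Lions [13] solves an elliptic equation by passing Robin data between neighboring subdomains. Hou and Lee [8] adapted it to boundary control. They treat the Robin data as additional controls, penalize the transmission conditions with a weight $1/\sigma$, and apply a gradient method. Each step costs only one state solve and one adjoint solve per subdomain. However, the limit solves a perturbed problem, and the admissible step shrinks with $\sigma$. Methods that avoid the penalty by solving coupled optimality systems on the subdomains are studied in [2, 1].

One can keep the cost per step of [8] and drop the penalty by performing one Lions exchange per gradient step. This is a one-shot method in the sense of [19, 7], and couplings of this kind with Schwarz methods appear in [20]. The aim of such methods is *bounded retardation*: optimizing should cost a bounded multiple of simulating. The theories in [7, 10, 4] require the state solver to be a contraction, or to have spectral radius below one, and their step sizes depend on that margin. The Robin-Robin method has no such margin uniformly in the mesh size $h$. For a fixed Robin parameter its convergence factor is $1-O(h)$, even for model problems [6].

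We show that the margin is not needed. For a fixed partition with coercive subdomain forms, a mesh independent step size makes the accumulated error of the optimization at most a fixed multiple of that of the simulation, plus an initial term. We also determine, in terms of the regularity of the equation, the sharp power of $\beta$ that a step size valid for all convex constraints must contain.

The proof starts from the energy identity of [13]. A generating function turns the iteration into a transmission problem with a complex interface penalty. The error of that problem is measured against the tracking functional itself, which produces the number $1/5$. Constraints are handled by testing with a discrete half derivative. This is a multiplier of the type introduced by Zames and Falb [21]; see [12, 3] for its use in optimization and for exponential weights.

The paper is arranged as follows. Section 2.1 defines the problem and the method. Sections 2.2–2.4 estimate the response of the Robin-Robin iteration to a varying source. Section 2.5 proves convergence, and Section 2.6 treats semilinear equations. Section 3 gives the finite element version, and Section 4 gives the example that proves sharpness.

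## 2. Optimal boundary control problems

### 2.1. The model problem

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. The state equation is

$$-\operatorname{div}(A\nabla u)+\mathbf b\cdot\nabla u+a_0u=f\ \text{ in }\Omega,\qquad A\nabla u\cdot\mathbf n=p\ \text{ on }\Gamma. \tag{2.1}$$

The coefficients are real and belong to $L^\infty(\Omega)$, and $A$ is symmetric and uniformly positive definite. We write $[u,v]_{\mathcal D}=\int_{\mathcal D}uv$. The norms of $L^2(\Omega)$ and $L^2(\Gamma)$ are $\|\cdot\|_0$ and $\|\cdot\|$.

Partition $\Omega$ into finitely many Lipschitz subdomains $\Omega_i$, and let $W=\prod_iH^1(\Omega_i)$, with norm $\|\cdot\|_1$. As in [8], we assume coercivity on the subdomains:

$$a[u,v]=\sum_i\int_{\Omega_i}\big(A\nabla u\cdot\nabla v+(\mathbf b\cdot\nabla u)v+a_0uv\big),\qquad a[v,v]\ge c\|v\|_1^2\quad\forall v\in W. \tag{2.2}$$

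Robin data lie in $Z=\prod_iL^2(\partial\Omega_i\cap\Omega)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We use the same letter for $v\in W$ and its trace in $Z$, so that $|v|\le C\|v\|_1$. Let $P$ be the orthogonal projection of $Z$ onto the single-valued functions. Put $Q=I-P$ and $\Pi=P-Q$. The isometry $\Pi$ exchanges the two sides of each interface, and
$$V:=H^1(\Omega)=\{v\in W:Qv=0\}.$$

A pair $F=(f,p)\in Y:=L^2(\Omega)\times L^2(\Gamma)$ acts on $W$ by $F(v)=[f,v]_\Omega+[p,v]_\Gamma$. We abbreviate $(f,0)$ to $f$ and $(0,p)$ to $p$. The whole domain solution operators $S:Y\to V$ and $S':L^2(\Omega)\to V$ are given by

$$a[SF,v]=F(v),\qquad a[v,S'\phi]=[\phi,v]_\Omega\qquad\forall v\in V. \tag{2.3}$$

Given $U\in L^2(\Omega)$ and $0<\beta\le1$, we minimize

$$\mathcal J(p)=\tfrac12\|S(f,p)-U\|_0^2+\tfrac\beta2\|p\|^2+\psi(p). \tag{2.4}$$

Here $\psi$ is any proper, convex, lower semicontinuous function on $L^2(\Gamma)$, for instance the indicator of a closed convex set $K$. The unique minimizer $\hat p$ is characterized by

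$$\hat u=S(f,\hat p),\qquad\hat\xi=S'(\hat u-U),\qquad-\hat\xi|_\Gamma-\beta\hat p\in\partial\psi(\hat p). \tag{2.5}$$

**The one-shot method.** Choose a Robin parameter $0<\lambda\le1$, a step size $\alpha>0$, and initial values $p^0\in L^2(\Gamma)$ and $g^0,q^0\in Z$. For $k\ge0$, find $u^k,\xi^k\in W$ such that, for all $v\in W$,

$$a[u^k,v]+\lambda^{-1}\langle u^k-g^k,v\rangle=[f,v]_\Omega+[p^k,v]_\Gamma,\qquad g^{k+1}=\Pi(2u^k-g^k), \tag{2.6}$$

$$a[v,\xi^k]+\lambda^{-1}\langle\xi^k-q^k,v\rangle=[u^k-U,v]_\Omega,\qquad q^{k+1}=\Pi(2\xi^k-q^k), \tag{2.7}$$

and set

$$p^{k+1}=\operatorname*{argmin}_p\Big\{\psi(p)+\tfrac\beta2\|p\|^2+[\xi^k,p]_\Gamma+\tfrac1{2\alpha}\|p-p^k\|^2\Big\}. \tag{2.8}$$

Problems (2.6) and (2.7) split into independent Robin problems on the subdomains. If $\psi$ is an indicator, (2.8) is the projected gradient step of length $\alpha/(1+\alpha\beta)$.

Unless stated otherwise, constants $c,C>0$ depend only on the domain, the partition, the coefficients and the exponent $\gamma$ introduced next. They do not depend on $\lambda,\alpha,\beta,\psi$ or the data.

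Let $\Omega^t=\bigcup_i\{x\in\Omega_i:\operatorname{dist}(x,\partial\Omega_i)<t\}$, and for $u\in H^1(\Omega)$ put
$$\omega_t(u)=\|u\|_{H^1(\Omega^t)}+\inf_{y\in H^2(\Omega)}\big(\|u-y\|_1+t\|y\|_{H^2(\Omega)}\big).$$
For $0<\gamma\le1/2$, we say that **condition $(R_\gamma)$** holds if, for $0<t\le1$,
$$\omega_t(S(f,p))\le Ct^\gamma\big(\|f\|_0+\|p\|_{H^{\gamma-1/2}(\Gamma)}\big),\qquad\omega_t(S'\phi)\le Ct^\gamma\|\phi\|_0 .$$
This condition is assumed only where it is named.

**Remark 2.1.** For $\gamma<1/2$, the fractional Hardy inequality and interpolation give $\omega_t(u)\le Ct^\gamma\|u\|_{H^{1+\gamma}(\Omega)}$. Hence $(R_\gamma)$ follows from the shift estimate

$$\|S(f,p)\|_{H^{1+\gamma}}\le C\big(\|f\|_0+\|p\|_{H^{\gamma-1/2}(\Gamma)}\big),\qquad\|S'\phi\|_{H^{1+\gamma}}\le C\|\phi\|_0. \tag{2.9}$$

Savaré [17] proved (2.9) for all $\gamma<1/2$ on Lipschitz domains when $A$ is Lipschitz, $\mathbf b=0$ and $a_0=1$. A Lipschitz $\mathbf b$ and a bounded $a_0$ can be moved to the right-hand side.

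The endpoint $(R_{1/2})$ holds if $A$ is constant and $\mathbf b=0$. Indeed, subtracting a volume potential in $H^2$ leaves an $A$-harmonic function with $L^2$ Neumann data. By [9], that function lies in $H^{3/2}(\Omega)$ and its gradient has an $L^2$ nontangential maximal function. The bound on $\Omega^t$ follows because $t^{-1}dx|_{\Omega^t}$ is a Carleson measure, uniformly in $t$.

### 2.2. The Robin-Robin iteration with a varying source

Given $F^k\in W'$, consider

$$a[u^k,v]+\lambda^{-1}\langle u^k-g^k,v\rangle=F^k(v)\quad\forall v\in W,\qquad g^{k+1}=\Pi(2u^k-g^k). \tag{2.10}$$

We carry along a number $\eta\in[0,1]$. It is zero in this section and will be positive for finite elements.

**Lemma 2.2.** *For $0<\varrho\le1+\eta$ and $N\ge0$,*

$$\sum_{k=0}^N\varrho^{2k}\|u^k\|_1^2\le C\Big(\lambda^{-1}|g^0|^2+\sum_{k=0}^N\varrho^{2k}\|F^k\|_{W'}^2\Big). \tag{2.11}$$

*If $\varrho=1$, then $\|F^k\|_{W'}$ may be replaced by any $\epsilon_k\ge0$ with $F^k(u^k)\le\epsilon_k\|u^k\|_1$. The same holds for the adjoint iteration, in which $a[u^k,v]$ is replaced by $a[v,u^k]$.*

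PROOF: Since $\Pi$ is an isometry,

$$|g^{k+1}|^2-|g^k|^2=4\lambda\big(F^k(u^k)-a[u^k,u^k]\big)\le-c\lambda\|u^k\|_1^2+C\lambda\epsilon_k^2. \tag{2.12}$$

For $\varrho\le1$, replace $|g^{k+1}|^2$ by $\varrho^2|g^{k+1}|^2$, multiply by $\varrho^{2k}$ and sum. □

We identify a sequence $(x^k)$ with the formal series $x(\zeta)=\sum_kx^k\zeta^k$. Spaces are complexified, and all pairings are extended bilinearly. We use a standard consequence of Parseval's identity. Multiplication by an operator series has norm at most $C$ for all the sums $(\sum_{k\le N}\varrho^{2k}\|x^k\|^2)^{1/2}$ if and only if the series converges and is bounded by $C$ in $|\zeta|<\varrho$.

For $g^0=0$, the map $(F^k)\mapsto(u^k)$ is a convolution, say $u(\zeta)=R(\zeta)F(\zeta)$. By Lemma 2.2, $R(\zeta):W'\to W$ is holomorphic and bounded by $C$ in
$$\mathbb D=\{|\zeta|<1+\eta\}.$$
Applying $P$ and $Q$ to $g(\zeta)=\zeta\Pi(2u(\zeta)-g(\zeta))$ gives $u-g=sPu+s^{-1}Qu$, where
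$$s=\frac{1-\zeta}{1+\zeta}.$$
Thus, for $\zeta\in\mathbb D\setminus\{\pm1\}$ and $v\in W$,

$$a_s[R(\zeta)F,v]=F(v),\qquad a_s[u,v]:=a[u,v]+\frac s\lambda\langle Pu,v\rangle+\frac1{\lambda s}\langle Qu,v\rangle. \tag{2.13}$$

The adjoint iteration gives a bounded $R'(\zeta)$ with $a_s[v,R'(\zeta)F]=F(v)$. Therefore $R$ is the inverse of $a_s$, and $R'$ is the transpose of $R$.

Our task is to estimate
$$E(\zeta)=R(\zeta)-S:\ Y\to L^2(\Omega).$$
Its transpose is $R'(\zeta)-S':L^2(\Omega)\to Y$, where $v\in W$ is identified with $(v,v|_\Gamma)$. The interface fluxes of the whole domain solutions are the functionals

$$\mu_F(v)=a[SF,v]-F(v),\qquad\nu_\phi(v)=a[v,S'\phi]-[\phi,v]_\Omega,\qquad v\in W. \tag{2.14}$$

They vanish on $V$. We measure them in the norm $\|\cdot\|_{[t]'}$ dual to
$$\|v\|_{[t]}^2=\|v\|_1^2+t^{-1}|Qv|^2.$$

**Lemma 2.3.** *Let $\zeta\in\mathbb D$, $0<|1-\zeta|\le\lambda/2$ and $t=\lambda|s|$. Then*

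$$\|R(\zeta)\mu\|_{[t]}\le C\|\mu\|_{[t]'}\qquad\forall\mu\in W', \tag{2.15}$$

$$\big|[E(\zeta)F,\phi]_\Omega-\nu_\phi(R(\zeta)\mu_F)\big|\le C\lambda^{-1}|s|\,\|F\|_Y\|\phi\|_0. \tag{2.16}$$

PROOF: Note that $|s|\le|1-\zeta|\le\lambda$. Testing (2.13) for $y=R\mu$ with $\bar y$ gives

$$\|y\|_{[t]}^2\le C\|y\|_1^2+|\mu(\bar y)|. \tag{2.17}$$

The same inequality for $R'$ shows that $\|R'G\|_{[t]}\le C\|G\|_{W'}$ for $G\in W'$. Since $G(y)=\mu(R'G)$, we obtain $\|y\|_1\le C\|\mu\|_{[t]'}$. Inserting this in (2.17) proves (2.15).

Next put $u=SF$, $w=S'\phi$ and $e=RF-u$. Because $Qu=Qw=0$, (2.13) gives
$$e=-R\mu_F-\frac s\lambda R\langle u,\cdot\rangle,\qquad a[e,w]=-\frac s\lambda\langle RF,w\rangle .$$
Substitute both identities in $[e,\phi]_\Omega=a[e,w]-\nu_\phi(e)$. The two terms containing $s/\lambda$ are bounded as in (2.16). □

### 2.3. Estimates of the interface fluxes

**Lemma 2.4.** *For $0<t\le1$ and $v\in W$ there is $y\in W$, vanishing outside $\Omega^t$, such that $v-y\in V$ and*
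$$\|y\|_1+t^{-1}\|y\|_0\le C\|v\|_{[t]}.$$

PROOF: It suffices to consider small $t$. Extend each $v_i=v|_{\Omega_i}$ boundedly to $H^1(\mathbb R^n)$. Normalize the functions $(1-t^{-1}\operatorname{dist}(\cdot,\Omega_i))_+$ to obtain a partition of unity $\chi_i$ on $\Omega$, with $|\nabla\chi_i|\le C/t$. Put $y=v-\sum_i\chi_iv_i$. On $\Omega_j$ we have $y=\sum_i\chi_i(v_j-v_i)$, so $y$ has the required support.

Cover $\Omega$ by balls $B$ of radius $t$ whose centers lie in $\Omega$ and are $t$-separated. Suppose $\chi_i$ does not vanish identically on $B\cap\Omega_j$. Then both $\Omega_i$ and $\Omega_j$ occupy volume at least $ct^n$ in $3B$. Consider any union of subdomains containing $\Omega_i$ but not $\Omega_j$. By the relative isoperimetric inequality in $\Omega$, its boundary has measure at least $ct^{n-1}$ in $\Omega\cap B'$, where $B'$ is a fixed dilate of $B$.

It follows that $i$ and $j$ are joined by a chain of indices in which consecutive subdomains $\Omega_k,\Omega_l$ share a part $\Sigma\subset\Omega\cap B'$ of their boundaries of measure at least $ct^{n-1}$. For each such pair, the Poincaré and trace inequalities give
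$$\int_{B'}|v_k-v_l|^2\le Ct^2\int_{B'}|\nabla(v_k-v_l)|^2+Ct\int_\Sigma|v_k-v_l|^2 .$$
Summing along the chains and over the balls, we find
$$\sum_{i,j}\int_{\Omega_j\cap\{\chi_i>0\}}|v_j-v_i|^2\le Ct^2\|v\|_{[t]}^2.$$
The product rule finishes the proof. □

**Lemma 2.5.** *There is a bounded nondecreasing function $\varpi$ on $[0,\infty)$, with $\varpi(t)\to0$ as $t\to0$, such that for $0<t\le1$*

$$\|\mu_F\|_{[t]'}\le\varpi(t)\|F\|_Y,\qquad\|\nu_\phi\|_{[t]'}\le\varpi(t)\|\phi\|_0. \tag{2.18}$$

*Under $(R_\gamma)$ we have $\varpi(t)\le Ct^\gamma$ and, with $\delta=(1-2\gamma)/3$,*

$$\|\mu_p\|_{[t]'}\le Ct^\gamma\|Sp\|_0^{\delta}\,\|p\|^{1-\delta}+Ct^{1/2}\|p\|. \tag{2.19}$$

PROOF: With $y$ from Lemma 2.4, $\mu_F(v)=\mu_F(y)$. The trace inequality $\|y\|^2\le C\|y\|_0\|y\|_1$ then gives

$$\|\mu_F\|_{[t]'}\le C\omega_t(SF)+Ct^{1/2}\|F\|_Y,\qquad\|\nu_\phi\|_{[t]'}\le C\omega_t(S'\phi)+Ct^{1/2}\|\phi\|_0. \tag{2.20}$$

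Let $\varpi(t)$ be the supremum of the two right-hand sides over the unit balls, and put $\varpi(t)=\varpi(1)$ for $t>1$. The seminorms $\omega_t$ are uniformly bounded on $H^1(\Omega)$ and tend to zero pointwise. They therefore tend to zero uniformly on compact sets. Since $S$ and $S'$ are compact, $\varpi(t)\to0$. Under $(R_\gamma)$ the bound $\varpi(t)\le Ct^\gamma$ is immediate.

Interpolation and the inequality $\|Sp\|_1^2\le C\|p\|\,\|Sp\|_0^{1/2}\|Sp\|_1^{1/2}$ give

$$\|p\|_{H^{\gamma-1/2}(\Gamma)}\le C\|p\|_{H^{-1/2}(\Gamma)}^{1-2\gamma}\|p\|^{2\gamma},\qquad\|Sp\|_1\le C\|Sp\|_0^{1/3}\|p\|^{2/3}. \tag{2.21}$$

Also $\|p\|_{H^{-1/2}(\Gamma)}\le C\|Sp\|_1$ by (2.3). Combining these with (2.20) proves (2.19). □

### 2.4. The subdomain response and the whole domain response

**Proposition 2.6.** *For $\zeta\in\mathbb D$,*

$$\|E(\zeta)\|_{Y\to L^2(\Omega)}\le C\min\big\{1,\ \varpi(\lambda|1-\zeta|)^2+\lambda^{-1}|1-\zeta|\big\}. \tag{2.22}$$

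*There is $\theta(\beta)\in(0,1]$, depending only on $\beta$, the domain, the partition and the coefficients, such that*

$$\|E(\zeta)p\|_0^2\le2^{-8}\big(\|Sp\|_0^2+\beta\|p\|^2\big)+C\Big(\frac1\lambda+\frac\lambda{\theta(\beta)}\Big)|1-\zeta|\,\|p\|^2. \tag{2.23}$$

*Under $(R_\gamma)$ one may take*
$$\theta(\beta)=1\quad\text{if }\gamma\ge\tfrac15,\qquad\theta(\beta)=\beta^{(1-5\gamma)/(6\gamma)}\quad\text{if }\gamma<\tfrac15 .$$

PROOF: Since $E$ is bounded, both estimates hold for $|1-\zeta|>\lambda/2$. If $1\in\mathbb D$, that point is covered by continuity. In the remaining case Lemma 2.3 applies, with $t\le\lambda|1-\zeta|$, and gives
$$\|E(\zeta)F\|_0\le C\varpi(t)\|\mu_F\|_{[t]'}+C\lambda^{-1}|1-\zeta|\,\|F\|_Y.$$
With (2.18) this proves (2.22).

For general coefficients, choose $\theta=\theta(\beta)$ so small that $C\varpi(\theta)^4\le2^{-8}\beta$. Then $C\varpi(t)^4\le2^{-8}\beta+C't/\theta$ for all $t$, and (2.23) follows.

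Under $(R_\gamma)$, use (2.19) and Young's inequality instead:
$$\begin{aligned}\|E(\zeta)p\|_0^2&\le Ct^{4\gamma}\|Sp\|_0^{2\delta}\|p\|^{2-2\delta}+C\lambda^{-1}|1-\zeta|\,\|p\|^2\\&\le2^{-8}\|Sp\|_0^2+C\big(t^\kappa+\lambda^{-1}|1-\zeta|\big)\|p\|^2,\qquad\kappa=\frac{4\gamma}{1-\delta}=\frac{6\gamma}{1+\gamma}.\end{aligned}$$
If $\gamma\ge1/5$, then $\kappa\ge1$ and $t^\kappa\le t$. If $\gamma<1/5$, then
$$Ct^\kappa\le2^{-8}\beta+C'\beta^{-(1-\kappa)/\kappa}\,t,\qquad\frac{1-\kappa}\kappa=\frac{1-5\gamma}{6\gamma}.\qquad\square$$

### 2.5. Convergence of the one-shot gradient method

We compare the method with a simulation in which the optimal control is already known. Run (2.6)–(2.7) from the same $g^0,q^0$ with $p^k\equiv\hat p$, and call the adjoint iterates $\xi_{\rm sim}^k$. The error of this simulation is
$$w^k=(\xi_{\rm sim}^k-\hat\xi)|_\Gamma .$$

**Theorem 2.7.** *There is $c_0\in(0,1]$ with the following property. Let $\theta(\beta)$ be as in Proposition 2.6, and let*

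$$0<\alpha\le c_0\min\{\lambda,\ \theta(\beta)/\lambda\}. \tag{2.24}$$

*Then, for every $\psi$, all data and initial values, every $N\ge0$ and every $0<\varrho\le1+\min\{\eta,\alpha\beta/3\}$,*

$$\Big(\sum_{k=0}^N\varrho^{2k}\|p^{k+1}-\hat p\|^2\Big)^{1/2}\le\frac{16}{\alpha\beta}\|p^0-\hat p\|+\frac8\beta\Big(\sum_{k=0}^N\varrho^{2k}\|w^k\|^2\Big)^{1/2}. \tag{2.25}$$

*If $(R_\gamma)$ holds with $\gamma\ge1/5$, condition (2.24) is simply $\alpha\le c_0\lambda$.*

PROOF: By continuity we may assume $\varrho<1+\eta$. Write $r=1+\alpha\beta$ and $\|x\|_N^2=\sum_{k\le N}\varrho^{2k}\|x^k\|^2$. Then $\varrho^2\le r$ and $r-\varrho\ge2\alpha\beta/3$.

*Step 1: the error equation.* By (2.5), the convex function
$$\varphi(x)=\psi(\hat p+x)-\psi(\hat p)+[\hat\xi+\beta\hat p,x]_\Gamma$$
satisfies $\varphi\ge\varphi(0)=0$. Put $e^k=p^k-\hat p$ and $x^k=e^{k+1}$ for $k\ge0$. The optimality condition for (2.8) is
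$$y^k:=-\beta x^k-\alpha^{-1}(x^k-e^k)-(\xi^k-\hat\xi)|_\Gamma\ \in\ \partial\varphi(x^k).$$
Let $H(\zeta)p=(R'(\zeta)R(\zeta)p)|_\Gamma$, so that $[Hp,p']_\Gamma=[Rp,Rp']_\Omega$. By linearity, the sequence $(\xi^k-\hat\xi)|_\Gamma$ has the series $w+He$. Since $e=e^0+\zeta x$, we obtain

$$y+Lx=d,\qquad L(\zeta)=\frac{r-\zeta}\alpha+\zeta H(\zeta),\qquad d=\frac{e^0}\alpha-He^0-w. \tag{2.26}$$

As $H$ is bounded, $\|d\|_N\le2\alpha^{-1}\|e^0\|+\|w\|_N$ if $c_0$ is small.

*Step 2: the half derivative.* Put
$$M(\zeta)=(r-\zeta)^{1/2}=\sqrt r\Big(1-\sum_{j\ge1}m_j\zeta^j\Big),\qquad z=Mx.$$
The binomial series shows that $m_j\ge0$ and $\sum_jm_jr^j=1$. In particular $\sum_jm_j\le1$. The subgradient inequality, convexity and $\varphi(0)=0$ give
$$r^{-1/2}[y^k,z^k]_\Gamma\ge\varphi(x^k)-\varphi\Big(\sum_{j=1}^km_jx^{k-j}\Big)\ge\varphi(x^k)-\sum_{j=1}^km_j\varphi(x^{k-j}).$$
Because $\varphi\ge0$ and $\sum_jm_j\varrho^{2j}\le1$, it follows that

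$$\sum_{k=0}^N\varrho^{2k}[y^k,z^k]_\Gamma\ge0. \tag{2.27}$$

*Step 3: positivity of $L/M$.* Let $|\zeta|=\varrho$, and for complex $p$ put
$$\mathcal N^2=\|Sp\|_0^2+\alpha^{-1}|r-\zeta|\,\|p\|^2.$$
This quantity is unchanged when $p$ is replaced by $\bar p$. From $|r-\zeta|\ge2\alpha\beta/3$ we get $\alpha\beta+|1-\zeta|\le4|r-\zeta|$. Hence (2.23), (2.24) and the boundedness of $R$ imply, for small $c_0$,
$$\|E(\zeta)p\|_0\le\mathcal N/8,\qquad|1-\zeta|\,\|R(\zeta)p\|_0\le\mathcal N/8.$$
Therefore $\|\zeta Rp-Sp\|_0\le\mathcal N/4$ and $\|R\bar p-S\bar p\|_0\le\mathcal N/8$, so that
$$\big|\zeta[Hp,\bar p]_\Gamma-\|Sp\|_0^2\big|\le\big(\tfrac14+\tfrac18+\tfrac1{32}\big)\mathcal N^2\le\tfrac12\mathcal N^2.$$
Both $M$ and $1/M$ have argument at most $\pi/4$ in absolute value. Consequently,

$$\begin{aligned}\operatorname{Re}\frac{[Lp,\bar p]_\Gamma}M&\ge\frac{\operatorname{Re}M}\alpha\|p\|^2+\operatorname{Re}\frac1M\,\|Sp\|_0^2-\frac{\mathcal N^2}{2|M|}\\&\ge\Big(\frac1{\sqrt2}-\frac12\Big)\frac{\mathcal N^2}{|M|}\ \ge\ \frac{(r-\varrho)^{1/2}}{5\alpha}\|p\|^2.\end{aligned} \tag{2.28}$$

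*Step 4: conclusion.* We have $Lx=(L/M)z$, and the coefficients of this series up to order $N$ depend only on $z^0,\dots,z^N$. Apply (2.28) to $p=\sum_{k\le N}z^k\zeta^k$ and average over $|\zeta|=\varrho$. Together with (2.26) and (2.27), Parseval's identity gives
$$\frac{(r-\varrho)^{1/2}}{5\alpha}\|z\|_N^2\le\sum_{k=0}^N\varrho^{2k}[(Lx)^k,z^k]_\Gamma\le\|d\|_N\|z\|_N.$$
Since $x=z/M$, we conclude that
$$\|x\|_N\le(r-\varrho)^{-1/2}\|z\|_N\le\frac{5\alpha}{r-\varrho}\|d\|_N\le\frac8\beta\|d\|_N.\qquad\square$$

We measure the size of the data by
$$D=\|f\|_0+\|U\|_0+\|\hat p\|+\|p^0\|+|g^0|+|q^0|.$$

**Corollary 2.8.** *Fix $\lambda,\alpha,\beta$ satisfying (2.24). There are numbers $\epsilon_N\to0$, independent of $\psi$, the data and the initial values, such that*
$$\frac1N\sum_{k=1}^N\|p^k-\hat p\|^2\le\epsilon_ND^2.$$
*Under $(R_\gamma)$ one may take $\epsilon_N=O(N^{-4\gamma})$ if $\gamma<1/4$, and $\epsilon_N=O(N^{-1})$ if $\gamma>1/4$. In the latter case $p^k\to\hat p$.*

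PROOF: Write $w=w_0+w_1$, where $w_0$ is the simulation error for $g^0=q^0=0$. Two applications of Lemma 2.2 give

$$\sum_k(1+\eta)^{2k}\|w_1^k\|^2\le C\lambda^{-1}D^2. \tag{2.29}$$

On $\Gamma$ we have
$$(1-\zeta)w_0(\zeta)=R'(\zeta)E(\zeta)(f,\hat p)+(R'(\zeta)-S')(\hat u-U),$$
and hence

$$\|w_0(\zeta)\|\le CD\,\|E(\zeta)\|/|1-\zeta|. \tag{2.30}$$

For fixed $\lambda$, (2.22) implies that for every $\epsilon>0$

$$\|E(\zeta)\|\le\epsilon+C_\epsilon|1-\zeta|. \tag{2.31}$$

Parseval's identity on $|\zeta|=1-1/N$, $N\ge2$, now bounds $\sum_{k<N}\|w_0^k\|^2$ by $CD^2(\epsilon^2N+C_\epsilon^2)$. Apply (2.25) with $\varrho=1$.

Under $(R_\gamma)$, (2.22) gives $\|E(\zeta)\|\le C_\lambda|1-\zeta|^{2\gamma}$. The mean of $|1-\zeta|^{4\gamma-2}$ over the same circle is $O(N^{1-4\gamma})$ for $\gamma<1/4$ and is bounded for $\gamma>1/4$. □

### 2.6. A semilinear state equation

Let $n\le3$, and add a term $d(u)$ to the left side of (2.1). Assume that $d'$ is nonnegative, bounded and Lipschitz. Let $\psi$ be the indicator of a bounded closed convex set $K$, let $p^0\in K$, and allow $0\le\beta\le1$. The reduced cost $j(p)=\frac12\|u(p)-U\|_0^2+\frac\beta2\|p\|^2$ need not be convex. Its gradient is $\beta p+\xi(p)|_\Gamma$, where
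$$u(p)=S\big(f-d(u(p)),p\big),\qquad\xi(p)=S'\big(u(p)-U-d'(u(p))\xi(p)\big).$$
By coercivity, monotonicity and $H^1\subset L^4$, the maps $u(\cdot)$ and $\xi(\cdot)$ are bounded and Lipschitz from $K$ to $V$.

In the method, add $[d(u^k),v]_\Omega$ to the left side of (2.6) and $[d'(u^k)\xi^k,v]_\Omega$ to the left side of (2.7). Let $\operatorname{res}(p)$ be the distance from $-\nabla j(p)$ to the normal cone of $K$ at $p$. In this subsection constants may also depend on $d,\lambda$ and on bounds for $K,f,U,g^0,q^0$, but not on $\beta$.

**Theorem 2.9.** *For every $\epsilon>0$ there is $\alpha_\epsilon>0$ such that, for $0<\alpha\le\alpha_\epsilon$ and $N\ge1$,*
$$\frac1N\sum_{k=1}^N\operatorname{res}(p^k)^2\le C\Big(\epsilon^2+\frac1{\alpha N}\Big),$$
*with $C$ independent of $\epsilon$. Under $(R_{1/2})$ this also holds for $\epsilon=0$, and then $\operatorname{res}(p^k)\to0$.*

PROOF: Under $(R_{1/2})$, (2.31) holds with $\epsilon=0$, so both cases can be treated together. All sums run over $0\le k<N$. Put
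$$\Delta=\sum\|p^{k+1}-p^k\|^2,\qquad B=\epsilon^2N+C_\epsilon^2(1+\Delta).$$

Let $F^k=(f-d(u(p^k)),p^k)$ for $k<N$ and $F^k=0$ afterwards. Let $\tilde u=RF$ be the corresponding linear iterates. The $F^k$ are bounded in $Y$ and depend on $p^k$ in a Lipschitz way, and $u(p^k)=SF^k$ for $k<N$. Thus (2.31) and Parseval's identity give $\sum\|\tilde u^k-u(p^k)\|_0^2\le CB$.

The differences $y^k=u^k-\tilde u^k$ satisfy (2.10) with source $d(u(p^k))-d(u^k)$. By monotonicity,
$$[d(u(p^k))-d(u^k),y^k]_\Omega\le C\|\tilde u^k-u(p^k)\|_0\|y^k\|_1.$$
Lemma 2.2 therefore yields $\sum\|u^k-u(p^k)\|_0^2\le C(1+B)$.

For the adjoint, let $\tilde\xi=R'\phi$, where $\phi^k=u(p^k)-U-d'(u(p^k))\xi(p^k)$ for $k<N$ and $\phi^k=0$ afterwards. These sources are bounded and Lipschitz in $L^2(\Omega)$. The transpose of (2.31) gives $\sum\|\tilde\xi^k-\xi(p^k)\|_Y^2\le CB$. The differences $z^k=\xi^k-\tilde\xi^k$ satisfy the adjoint iteration with source
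$$-d'(u^k)z^k+\big(u^k-u(p^k)\big)-d'(u^k)\big(\tilde\xi^k-\xi(p^k)\big)-\big(d'(u^k)-d'(u(p^k))\big)\xi(p^k).$$
The first term is nonpositive when tested with $z^k$. The last has $W'$ norm at most $C\|u^k-u(p^k)\|_0$, because $W\subset L^4$. By Lemma 2.2,

$$\sum\|\xi^k-\xi(p^k)\|^2\le C(1+B). \tag{2.32}$$

By (2.8), the element $-\beta p^{k+1}-\xi^k-\alpha^{-1}(p^{k+1}-p^k)$ is normal to $K$ at $p^{k+1}$. Since $\nabla j$ is Lipschitz on $K$, this gives, for small $\alpha$,
$$j(p^{k+1})\le j(p^k)-\frac1{2\alpha}\|p^{k+1}-p^k\|^2+\alpha\|\xi^k-\xi(p^k)\|^2,$$
$$\operatorname{res}(p^{k+1})\le\frac C\alpha\|p^{k+1}-p^k\|+\|\xi^k-\xi(p^k)\|.$$
Summing the first inequality gives $\Delta/(2\alpha)\le C+C\alpha B$. Choose $\alpha_\epsilon$ so that $\alpha_\epsilon(1+C_\epsilon^2)$ is sufficiently small. The term with $\Delta$ on the right is then absorbed, and both $\Delta/\alpha^2$ and $B$ are at most $C(\alpha^{-1}+\epsilon^2N)$. The second inequality and (2.32) complete the proof. □

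## 3. The finite element version

### 3.1. The discrete problems

Let $\Omega$ and the subdomains be polyhedral. Consider conforming, shape regular, quasi-uniform simplicial meshes of size $h\le1$ that resolve the partition. Let $V_h$ be the continuous Lagrange space of a fixed degree, and let $W_h=\prod_iV_h|_{\Omega_i}$. Constants may now depend on the degree and the mesh constants, but never on $h$.

An interface node is a node belonging to at least two closed subdomains. The space $Z_h$ consists of vectors $(g_i(x))$, where $x$ ranges over the interface nodes in $\overline\Omega_i$, with
$$|g|^2=h^{n-1}\sum_{i,x}g_i(x)^2.$$
The orthogonal projection $P$ onto single-valued vectors is averaging at each node. Again $Q=I-P$ and $\Pi=P-Q$. This treatment of cross points is that of [14]; see also [15]. Any uniformly equivalent inner product may be used instead, together with its own projection $P$. For two subdomains this includes the $L^2$ product on the interface.

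We replace $V,W,Z$ by $V_h,W_h,Z_h$ in the control problem and in the method. A discretization of the control can be included in $\psi$. Condition $(R_\gamma)$ still refers to the continuous equation. We write $S_h$ and $\mu_F^h$ for the discrete solution operator and flux.

As before, $V_h=\{v\in W_h:Qv=0\}$ and $|v|\le C\|v\|_1$. For $g\in Z_h$, let $Jg\in W_h$ have the values $g$ at the interface nodes and vanish at all other nodes. By scaling,

$$\|Jg\|_1\le Ch^{-1/2}|g|. \tag{3.1}$$

### 3.2. Estimates that are uniform in the mesh

The first lemma is a version, with sources, of the familiar contraction estimate for the discrete Robin-Robin method; compare [16].

**Lemma 3.1.** *The discrete iteration satisfies Lemma 2.2 with $\eta=c\min\{\lambda,h/\lambda\}$.*

PROOF: Testing (2.10) with $J(u^k-g^k)$ and using (3.1) gives
$$|u^k-g^k|\le C\lambda h^{-1/2}\big(\|u^k\|_1+\|F^k\|_{W_h'}\big).$$
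Hence
$$|g^{k+1}|^2\le C(1+\lambda^2/h)\big(\|u^k\|_1^2+\|F^k\|_{W_h'}^2\big).$$
For $\varrho\le1+\eta$ we have $(\varrho^2-1)(1+\lambda^2/h)\le6c\lambda$. If $c$ is small, the inequality in (2.12) therefore remains valid, with other constants, when $|g^{k+1}|^2$ is replaced by $\varrho^2|g^{k+1}|^2$ and $\epsilon_k=\|F^k\|_{W_h'}$. Multiply by $\varrho^{2k}$ and sum. The assertion for $\varrho=1$ follows directly from (2.12). □

**Lemma 3.2.** *The discrete fluxes satisfy Lemma 2.5, with $S_h$ in (2.19) and with $\varpi$ and $C$ independent of $h$.*

PROOF: First let $h\le t\le1$. For $v\in W_h$,
$$\mu_F^h(v)=\mu_F(v)+a[S_hF-SF,v].$$
The $L^2$ norm of the jumps of $v$ is bounded by a constant times the discrete $|Qv|$. Céa's lemma and the interpolant $I_h$ of [18] give $\|S_hF-SF\|_1\le C\omega_h(SF)\le C\omega_t(SF)$. Thus $\mu_F^h$ satisfies (2.20). The adjoint flux is treated in the same way, and (2.18) follows for these $t$.

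From $[p,v]_\Gamma=a[S_hp,I_hv]+[p,v-I_hv]_\Gamma$ for $v\in H^1(\Omega)$, we obtain
$$\|p\|_{H^{-1/2}(\Gamma)}\le C\|S_hp\|_1+Ch^{1/2}\|p\|.$$
The second inequality in (2.21) holds for $S_h$ as well. We recover (2.19) with the additional term $Ct^\gamma h^{1/2-\gamma}\|p\|$, which is at most $Ct^{1/2}\|p\|$.

Now let $t<h$. If $\mu$ vanishes on $V_h$, then $\mu(v)=\mu(JQv)$, and (3.1) gives
$$\|\mu\|_{[t]'}\le C(t/h)^{1/2}\|\mu\|_{[h]'}.$$
Since $\gamma\le1/2$, this extends (2.19) to $t<h$. It also extends (2.18), with $\varpi(t)$ replaced by
$$C\sup_{0<\tau\le1}\min\{1,t/\tau\}^{1/2}\varpi(\tau).$$
This function is bounded, nondecreasing and independent of $h$. It tends to zero with $t$, and under $(R_\gamma)$ it is $O(t^\gamma)$. □

### 3.3. Convergence of the discrete method

**Theorem 3.3.** *Theorem 2.7, Corollary 2.8 and Theorem 2.9 hold for the discrete method, under their respective hypotheses, with $c_0$, $\theta(\beta)$, $\epsilon_N$, $\alpha_\epsilon$ and $C$ independent of $h$. For the linear problem under (2.24), the discrete optimal control $\hat p_h$ also satisfies*

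$$\|p^k-\hat p_h\|\le\frac{CD}{\beta\rho}(1-c\rho)^k\quad(k\ge1),\qquad\rho=\min\{\alpha\beta,\ h/\lambda\}. \tag{3.2}$$

PROOF: The remaining proofs in Section 2 use the spaces only through coercivity, the trace and Sobolev inequalities, the identity $V=\ker Q$, and Lemmas 2.2 and 2.5. Lemmas 3.1 and 3.2 therefore give the first assertion.

Now $1\in\mathbb D$, and $E(1)=0$ by (2.22). Thus $w_0$ is holomorphic in $\mathbb D$. Apply Parseval's identity and (2.30) on circles whose radii increase to $1+\eta$. With (2.29) and $\eta\le\lambda$, this gives
$$\sum_k(1+\eta)^{2k}\|w^k\|^2\le CD^2/\eta.$$
Since $\alpha\beta\le\lambda$, we may use $\varrho=1+c\rho$ in (2.25). As $\alpha^{-1}+\eta^{-1/2}\le C/\rho$, this proves (3.2). □

For fixed $\lambda$, $\beta$ and $\alpha$, the factor in (3.2) is $1-c'h$ on fine meshes. This is the order known for the state equation alone [6, 16]. The Robin parameter can also be tuned to the optimization.

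**Corollary 3.4.** *Assume $(R_\gamma)$ with $\gamma\ge1/5$, and let $h\le\beta\le1$. Choose $\lambda=(h/\beta)^{1/2}$ and $\alpha=c_0\lambda$. For $0<\epsilon<1$, the bound $\|p^k-\hat p_h\|\le\epsilon D$ holds after*
$$O\Big((\beta h)^{-1/2}\log\frac2{\beta h\epsilon}\Big)$$
*steps, uniformly in $\psi$.*

PROOF: In (3.2) we have $\rho=c_0(\beta h)^{1/2}$. □

## 4. Sharpness of the step size

We use the geometry of the experiments in [8]. Let $\Omega=(-1,1)\times(0,1)$ be cut along $\Gamma_0=\{0\}\times(0,1)$. Take polar coordinates $(r,\vartheta)$ at the origin, with $\vartheta\in(-\pi/2,\pi/2)$ measured from $\Gamma_0$, and let $\Omega_1=\Omega\cap\{\vartheta>0\}$. For a fixed $0<\gamma<1/5$, set

$$A=\mathbf e_r\otimes\mathbf e_r+\gamma^2\,\mathbf e_\vartheta\otimes\mathbf e_\vartheta,\qquad\mathbf b=0,\qquad a_0=1,\qquad\lambda=1. \tag{4.1}$$

**Theorem 4.1.** *The coefficients (4.1) satisfy the shift estimate (2.9) for every exponent $\sigma\in(0,\gamma)$. There is $C_*>0$ such that, whenever $0<\beta\le1$ and*
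$$C_*\beta^{(1-5\gamma)/(6\gamma)}\le\alpha\le1,$$
*there is $p_*\in L^2(\Gamma)$ with the following property. For $K=\mathbb Rp_*$, $f=U=0$, $g^0=q^0=0$ and $p^0=p_*$, the method diverges exponentially:*
$$\limsup_{k\to\infty}\|p^k\|^{1/k}>1.$$
*The finite element method with the $L^2(\Gamma_0)$ product also diverges in this sense on all sufficiently fine meshes.*

Given $\sigma<1/5$, we can take $\gamma$ arbitrarily close to $\sigma$ from above. Hence the exponent of $\beta$ in (2.24) cannot be lowered under $(R_\sigma)$, and neither can the threshold $1/5$.

### 4.1. The singularity at the end of the interface

The next lemma follows the weighted-space method of Kondrat'ev [11].

**Lemma 4.2.** *Estimate (2.9) holds for every exponent $\sigma<\gamma$. For $\gamma<\sigma<2\gamma$, there is $\Phi\in L^2(\Omega)$ such that every $\phi\in L^2(\Omega)$ admits a decomposition*
$$S'\phi=y_1(r)\sin\vartheta+S'\phi',$$
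*where $y_1$ vanishes for $r>2/3$ and*

$$|y_1(r)-[\Phi,\phi]_\Omega\,r^\gamma|\le Cr\|\phi\|_0\quad(0<r\le1),\qquad\|\phi'\|_0+\|S'\phi'\|_{H^{1+\sigma}}\le C\|\phi\|_0. \tag{4.2}$$

*The function $\Phi$ is nonzero and lies in the $L^2(\Omega)$ closure of $\{Sp:p\in L^2(\Gamma)\}$.*

PROOF: The form $a$ is symmetric, so $S'\phi=S\phi$. Let $u=S(f,p)$ and $0<\sigma<1/2$. Choose a smooth radial cutoff $\chi$ that equals one for $r<1/3$ and vanishes for $r>2/3$. On the support of $(1-\chi)u$, the matrix $A$ agrees with a smooth elliptic matrix. This part is therefore covered by the theorem of [17] stated in Remark 2.1.

The same theorem for $-\Delta+1$ lets us write $[p,v]_\Gamma=\int_\Omega(\nabla u_p\cdot\nabla v+u_pv)$ with $\|u_p\|_{H^{1+\sigma}}\le C\|p\|_{H^{\sigma-1/2}(\Gamma)}$. Hence $y=\chi u$ satisfies, on the half-plane,

$$\int A\nabla y\cdot\nabla v=\int(\mathbf G\cdot\nabla v+G_0v)\qquad\forall v\in H^1. \tag{4.3}$$

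Here $\mathbf G=\chi\nabla u_p\in H^\sigma$ and $G_0\in L^2$ are supported in $r\le2/3$ and are bounded by the data.

Expand $y$ in the modes $\cos j(\vartheta-\pi/2)$, $j\ge0$, which the left side of (4.3) does not couple. Suppose that $y=y_0(r)+\tilde y$, where $\tilde y$ contains only modes $j\ge j_0$ and $\sigma<j_0\gamma$. For $\epsilon>0$ put $b=\max\{r,\epsilon\}^{-\sigma}$ and $z=b\tilde y$. The angular Poincaré inequality gives $\int A\nabla z\cdot\nabla z\ge(j_0\gamma)^2\int z^2/r^2$. Therefore
$$\int A\nabla y\cdot\nabla(b^2\tilde y)=\int A\nabla z\cdot\nabla z-\int|\nabla\log b|^2z^2\ge\Big(1-\frac{\sigma^2}{j_0^2\gamma^2}\Big)\int A\nabla z\cdot\nabla z.$$
Using (4.3) and letting $\epsilon\to0$, we bound $\|r^{-\sigma}\nabla\tilde y\|_0$ by $C(\|r^{-\sigma}\mathbf G\|_0+\|G_0\|_0)$. Radial test functions show that $y_0'$ differs from the angular mean of $\mathbf G\cdot\mathbf e_r$ by at most $C\|G_0\|_0$. Hardy's inequality now gives

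$$\|r^{-\sigma}\nabla y\|_0+\|r^{-\sigma}\mathbf G\|_0\le C\big(\|\mathbf G\|_{H^\sigma}+\|G_0\|_0\big). \tag{4.4}$$

Let $D_k$ be the half-annulus $2^{-k-1}<r<2^{-k+1}$, and let $D_k'$ be a fixed enlargement of it. After rescaling, $A$ is the same smooth matrix on every $D_k'$. Local elliptic regularity gives, for the Slobodeckij seminorms,
$$|\nabla y|_{H^\sigma(D_k)}\le C\Big(|\mathbf G|_{H^\sigma(D_k')}+2^{k\sigma}\big\||\mathbf G|+|\nabla y|\big\|_{L^2(D_k')}+\|G_0\|_{L^2(D_k')}\Big).$$
Pairs of points that lie in no common $D_k$ contribute at most $C\|r^{-\sigma}\nabla y\|_0^2$ to $|\nabla y|_{H^\sigma}^2$. Summing squares and using (4.4), we obtain
$$\|y\|_{H^{1+\sigma}}\le C\big(\|\mathbf G\|_{H^\sigma}+\|G_0\|_0\big).$$
With $j_0=1$ this proves the first assertion.

For the second assertion take $u=S\phi$, so that $\mathbf G=0$. Let $y_1\sin\vartheta$ and $G_1\sin\vartheta$ be the first modes of $y$ and $G_0$. Put $\phi'=\phi-(G_1+y_1)\sin\vartheta$. The preceding argument with $j_0=2$, applied to $y-y_1\sin\vartheta$, proves the second estimate in (4.2).

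The first mode solves $y_1''+y_1'/r-\gamma^2y_1/r^2=-G_1$. Finite energy excludes the solution $r^{-\gamma}$, so
$$y_1(r)=k(\phi)r^\gamma+\frac1{2\gamma}\int_0^r\big((\tau/r)^\gamma-(r/\tau)^\gamma\big)G_1(\tau)\,\tau\,d\tau.$$
By Cauchy–Schwarz, the integral is at most $Cr\|\phi\|_0$ in absolute value. The condition $y_1(1)=0$ shows that $k$ is a bounded linear functional. Write it as $[\Phi,\cdot]_\Omega$.

Since $H^{1+\sigma}\subset C^{0,\sigma}$ in the plane,
$$S'\phi=(S'\phi)(0)+[\Phi,\phi]_\Omega\,r^\gamma\sin\vartheta+O(r^\sigma).$$
The function $\chi r^\gamma\sin\vartheta$ is of the form $S'\phi$, so $\Phi\ne0$. Finally, suppose that $\phi$ is orthogonal to every $Sp$. Then $S'\phi$ vanishes on $\Gamma$, and the expansion at $\vartheta=\pi/2$ gives $[\Phi,\phi]_\Omega=0$. This proves the last assertion. □

Define the singular flux
$$\mu_0(v)=-\gamma^2\int_0^1r^{\gamma-1}(v_1-v_2)|_{\Gamma_0}\,dr.$$

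**Lemma 4.3.** *For $0<t\le1$ and $\gamma<\sigma<2\gamma$,*

$$ct^\gamma\le\|\mu_0\|_{[t]'}\le Ct^\gamma,\qquad\|\nu_\phi-[\Phi,\phi]_\Omega\,\mu_0\|_{[t]'}\le Ct^\sigma\|\phi\|_0. \tag{4.5}$$

PROOF: For the lower bound take $v_1=(1-r/t)_+$ and $v_2=0$. For the upper bound, apply Cauchy–Schwarz on $(t,1)$. On $(0,t)$, reflect $v_2$ into $\Omega_1$ and rescale the quarter disc of radius $t$. Planar $H^1$ traces lie in every $L^q$ with $q<\infty$, so Hölder's and Poincaré's inequalities bound this part by $Ct^\gamma(\|v\|_1+t^{-1/2}|Qv|)$.

By Green's formula, the flux of $y_1\sin\vartheta$ is
$$v\mapsto-\gamma^2\int_0^1r^{-1}y_1(r)(v_1-v_2)\,dr.$$
The formula is first applied to functions vanishing near the origin, which are dense in $W$. By (4.2), this flux differs from $[\Phi,\phi]_\Omega\mu_0$ by a functional with bounded density, whose dual norm is at most $Ct^{1/2}\|\phi\|_0$. The flux of $S'\phi'$ has norm at most $Ct^\sigma\|\phi\|_0$, by (2.20) and Remark 2.1. □

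### 4.2. A control with a small state and a large subdomain response

Regard $\zeta=(1-s)/(1+s)$ as a function of $s$ with $\operatorname{Re}s>0$, and put
$$m(s)=\mu_0(R(\zeta)\mu_0).$$
For $|s|\le1/4$, (2.15) and (4.5) give $|m(s)|\le C|s|^{2\gamma}$. For real $s$ in this range, $a_s$ is symmetric and $a_s[v,v]$ is equivalent to $\|v\|_{[s]}^2$. Hence

$$cs^{2\gamma}\le m(s)\le Cs^{2\gamma}\qquad(0<s\le1/4). \tag{4.6}$$

The next expansion is of the kind known for Robin perturbations of mixed boundary conditions [5].

**Lemma 4.4.** *Fix $\gamma<\sigma<2\gamma$. For $0<\ell\le1$ there are controls $p_\ell$, with $\|p_\ell\|\le C$, such that for $\operatorname{Re}s>0$ and $|s|\le1/4$*

$$\big\|R(\zeta)p_\ell-\ell^{1/2-\gamma}m(s)\Phi\big\|_0\le C\big(\ell^{3/2}+\ell^{1/2-\gamma}|s|^{\gamma+\sigma}+|s|^{\gamma+1/2}\big). \tag{4.7}$$

PROOF: Choose an integer $L$ with $(L-1)\gamma\ge2$, and set
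$$\Psi(z)=z\Big(1-\Big(\frac z{1+z}\Big)^L\Big)^L,\qquad u_*=\operatorname{Im}\Psi(r^\gamma e^{i\vartheta}),\qquad u_\ell(x)=\ell^{1/2}u_*(x/\ell).$$
The function $\Psi$ is holomorphic on the closed right half-plane. It equals $z+O(z^{L+1})$ at zero and is $O(z^{1-L})$ at infinity. Since
$$\operatorname{div}(A\nabla u)=r^{-2}\big((r\partial_r)^2+\gamma^2\partial_\vartheta^2\big)u,$$
we have $\operatorname{div}(A\nabla u_*)=0$. Also $|u_*|+r|\nabla u_*|\le Cr^{-2}$ for $r\ge1$. Thus $u_\ell\in H^1(\Omega)$ and $\|u_\ell\|_0\le C\ell^{3/2}$.

The conormal derivative of $u_*$ across a ray is $\gamma^2r^{-1}\operatorname{Re}(z\Psi'(z))$, where $z=r^\gamma e^{i\vartheta}$. On $\vartheta=\pm\pi/2$ we have $\operatorname{Re}z=0$, so this derivative is bounded near zero and square integrable. On the other three sides of $\Omega$, $\nabla u_\ell$ is uniformly bounded. Consequently $p_\ell=A\nabla u_\ell\cdot\mathbf n$ is bounded in $L^2(\Gamma)$, and
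$$u_\ell=SF_\ell,\qquad F_\ell=(u_\ell,p_\ell).$$

On $\vartheta=0$, the conormal derivative of $u_*$ differs from $\gamma^2r^{\gamma-1}$ by a function in $L^2(0,\infty)$, because $\gamma<1/2$. By scaling and Green's formula,
$$\|\mu_{F_\ell}-\ell^{1/2-\gamma}\mu_0\|_{[t]'}\le Ct^{1/2}.$$
Insert this and (4.5) in (2.16), and use (2.15) with $t=|s|$. We obtain
$$\big\|E(\zeta)F_\ell-\ell^{1/2-\gamma}m(s)\Phi\big\|_0\le C\big(\ell^{1/2-\gamma}|s|^{\gamma+\sigma}+|s|^{\gamma+1/2}\big).$$
Finally, $Rp_\ell=EF_\ell+u_\ell-R(u_\ell,0)$, and the last two terms are $O(\ell^{3/2})$ in $L^2(\Omega)$. □

### 4.3. Divergence of the method

PROOF OF THEOREM 4.1: The regularity assertion is part of Lemma 4.2.

Take any $p_*\ne0$ and the data in the theorem, and write $p^k=x^kp_*$. The update (2.8) gives the identity of power series
$$\mathcal F(\zeta)x(\zeta)=(\alpha^{-1}+\beta)\|p_*\|^2,$$
where

$$\mathcal F(\zeta)=\Big(\frac{1-\zeta}\alpha+\beta\Big)\|p_*\|^2+\zeta\int_\Omega\big(R(\zeta)p_*\big)^2. \tag{4.8}$$

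If $\mathcal F$ has a zero in $|\zeta|<1$, the series $x(\zeta)$ has radius of convergence less than one. This is the asserted divergence.

Such a zero persists for finite elements. The discrete $R(\zeta)p_*$ is the Galerkin solution of the coercive problem (2.13), so it converges as $h\to0$. By the uniform bound on $R$, the convergence is locally uniform in $|\zeta|<1$. Since $\mathcal F(0)>0$, Hurwitz's theorem applies.

Suppose now that no constant $C_*$ guarantees a control $p_*$ for which $\mathcal F$ has such a zero. Then there are pairs $\alpha_j,\beta_j\in(0,1]$ admitting no such control, with
$$\alpha_j\beta_j^{-(1-5\gamma)/(6\gamma)}\to\infty.$$
In particular $\beta_j\to0$. Put
$$s_j=\alpha_j\beta_j,\qquad\ell_j=\beta_j^{1/3},\qquad\tau_j=\ell_j^{1/2-\gamma}s_j^{2\gamma}.$$
Then $\tau_j\to0$, $s_j/\ell_j\to0$, and

$$\frac{\tau_j^2}{\beta_j}=\Big(\alpha_j\beta_j^{-(1-5\gamma)/(6\gamma)}\Big)^{4\gamma}\to\infty. \tag{4.9}$$

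By Montel's theorem, a subsequence of $s_j^{-2\gamma}m(s_jz)$ converges locally uniformly in $\operatorname{Re}z>0$ to a holomorphic function $m_\infty$. By (4.6), $m_\infty(z)$ is real and comparable to $z^{2\gamma}$ for all $z>0$. Hence $m_\infty$ is not constant.

Write $\zeta_j(z)=(1-s_jz)/(1+s_jz)$. After division by $\tau_j$, the three error terms in (4.7) are, locally uniformly in $z$, of the orders
$$\beta_j^{1/2}/\tau_j,\qquad s_j^{\sigma-\gamma},\qquad(s_j/\ell_j)^{1/2-\gamma}.$$
All three tend to zero. Thus $\tau_j^{-1}R(\zeta_j(z))p_{\ell_j}\to m_\infty(z)\Phi$ in $L^2(\Omega)$.

We now cancel this response at $z=1$. By Lemma 4.2 there are real controls $\tilde p_j$ with $S\tilde p_j\to m_\infty(1)\Phi$. Repeating terms of this sequence as often as necessary, we can arrange that $(\tau_j+s_j^\gamma)\|\tilde p_j\|\to0$. Estimate (2.22) with $(R_{\gamma/2})$ then gives $E(\zeta_j(z))\tilde p_j\to0$ locally uniformly. The controls
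$$p_{*,j}=p_{\ell_j}-\tau_j\tilde p_j$$
are bounded and satisfy
$$\tau_j^{-1}R(\zeta_j(z))p_{*,j}\to\big(m_\infty(z)-m_\infty(1)\big)\Phi.$$
In particular they are nonzero for large $j$.

Let $\mathcal F_j$ be the function (4.8) for $\alpha_j,\beta_j,p_{*,j}$. At $\zeta_j(z)$ its first term is $O(\beta_j)$, which is $o(\tau_j^2)$ by (4.9). Therefore, locally uniformly,
$$\tau_j^{-2}\mathcal F_j(\zeta_j(z))\to\big(m_\infty(z)-m_\infty(1)\big)^2\|\Phi\|_0^2.$$
The limit has an isolated zero at $z=1$. By Hurwitz's theorem, $\mathcal F_j(\zeta_j(z))$ vanishes at some $z$ with $\operatorname{Re}z>0$ for large $j$. At that point $|\zeta_j(z)|<1$, which contradicts the choice of $\alpha_j,\beta_j$. □

**Remark 4.5.** The set $K$ in Theorem 4.1 describes a single actuator whose profile depends on $\alpha$ and $\beta$. The theorem therefore concerns step size rules that, like (2.24), are uniform in the constraint. It does not exclude larger steps for a particular constraint set or for the unconstrained problem.

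## References

[1] H. Antil, K. L. A. Kirk, and U. Rakhimov, A function-space framework for BDDC preconditioning in control- and state-constrained sparse optimal control, arXiv:2609.09541, 2026.

[2] J.-D. Benamou, A domain decomposition method with coupled transmission conditions for the optimal control of systems governed by elliptic partial differential equations, SIAM J. Numer. Anal., 33 (1996), pp. 2401–2416.

[3] R. Boczar, L. Lessard, and B. Recht, Exponential convergence bounds using integral quadratic constraints, Proc. 54th IEEE Conference on Decision and Control, 2015.

[4] M. Bonazzoli, H. Haddar, and T. A. Vu, On the convergence analysis of one-shot inversion methods, SIAM J. Appl. Math., 84 (2024).

[5] M. Costabel and M. Dauge, A singularly perturbed mixed boundary value problem, Comm. Partial Differential Equations, 21 (1996), pp. 1919–1949.

[6] M. J. Gander, Optimized Schwarz methods, SIAM J. Numer. Anal., 44 (2006), pp. 699–731.

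[7] A. Hamdi and A. Griewank, Reduced quasi-Newton method for simultaneous design and optimization, Comput. Optim. Appl., 49 (2011), pp. 521–548.

[8] L. S. Hou and J. Lee, A Robin-Robin non-overlapping domain decomposition method for an elliptic boundary control problem, Int. J. Numer. Anal. Model., 8 (2011), pp. 443–465.

[9] D. Jerison and C. E. Kenig, The Neumann problem on Lipschitz domains, Bull. Amer. Math. Soc., 4 (1981), pp. 203–207; and The inhomogeneous Dirichlet problem in Lipschitz domains, J. Funct. Anal., 130 (1995), pp. 161–219.

[10] L. Kaland, J. C. De los Reyes, and N. R. Gauger, One-shot methods in function space for PDE-constrained optimal control problems, Optim. Methods Softw., 29 (2014), pp. 376–405.

[11] V. A. Kondrat'ev, Boundary value problems for elliptic equations in domains with conical or angular points, Trudy Moskov. Mat. Obshch., 16 (1967), pp. 209–292.

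[12] L. Lessard, B. Recht, and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim., 26 (2016), pp. 57–95.

[13] P.-L. Lions, On the Schwarz alternating method III: a variant for nonoverlapping subdomains, in Third International Symposium on Domain Decomposition Methods for Partial Differential Equations, SIAM, Philadelphia, 1990.

[14] S. Loisel, Condition number estimates for the nonoverlapping optimized Schwarz method and the 2-Lagrange multiplier method for general domains and cross points, SIAM J. Numer. Anal., 51 (2013), pp. 3062–3083.

[15] C. Pechstein, A unified theory of non-overlapping Robin-Schwarz methods: continuous and discrete, including cross points, arXiv:2204.03436, 2022.

[16] L. Qin and X. Xu, On a parallel Robin-type nonoverlapping domain decomposition method, SIAM J. Numer. Anal., 44 (2006), pp. 2539–2558.

[17] G. Savaré, Regularity results for elliptic equations in Lipschitz domains, J. Funct. Anal., 152 (1998), pp. 176–201.

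[18] L. R. Scott and S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, Math. Comp., 54 (1990), pp. 483–493.

[19] S. Ta'asan, "One shot" methods for optimal control of distributed parameter systems I: finite dimensional control, ICASE Report 91-2, 1991.

[20] T. A. Vu, One-shot inversion methods and domain decomposition, Ph.D. thesis, Institut Polytechnique de Paris, 2024.

[21] G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control, 6 (1968), pp. 89–108.
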